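\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\newcommand{\I}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\all}{all}
\DeclareMathOperator{\best}{best}

\title{Conflict-Free Fair Allocation Faster Than $2^m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-min fair allocation with conflicts, $m$ jobs are divided among $n$
agents with additive utilities. Each agent must receive an independent set of a
conflict graph that is worth at least $\eta$ to that agent. Bandopadhyay et al.\
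[arXiv'24] solve the complete and partial variants of this problem, with or
without a bound on the bundle size, in time $2^m(m+\log\eta)^{O(1)}$. We give a
randomized algorithm with one-sided error that solves all four variants in time
$2^{m-\Omega(g)}(m+\log\eta)^{O(1)}$, where
$g=\max\{(m/\log 2m)^{1/7},\,m/(n^6\log 2n)\}$. The conflict graph and the
number of agents are arbitrary, and utilities are written in binary. The saving
is thus superpolynomial in $m$ in general, and exponential for every fixed
number of agents.
\end{abstract}

\section{Introduction}

Dividing indivisible resources among agents is a basic task in economics and in
algorithm design. Scheduling gives a standard example. Machines are the agents,
jobs are the resources, and two jobs that overlap in time cannot share a
machine. Deuermeyer et al.~\cite{DFL} studied the max-min objective on identical
machines, and Chiarelli et al.~\cite{Chi} combined this objective with a
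conflict graph. Gupta et al.~\cite{GJS} and Bandopadhyay et al.~\cite{Ban} then
studied the parameterized complexity of the following decision problem.

\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}
\textsc{Conflict free Fair Allocation} (\textsc{CFFA})\\
\textbf{Input:} A graph $\cH$ on a set $\I$ of $m$ jobs, $n$ agents, a utility
function $w_a\colon\I\to\mathbb Z_{\ge0}$ for each agent $a$, and a positive
integer $\eta$.\\
\textbf{Question:} Can the agents be given pairwise disjoint bundles $Z_a$, each
independent in $\cH$, with $w_a(Z_a)=\sum_{v\in Z_a}w_a(v)\ge\eta$ for all $a$?
\end{minipage}}\medskip

The \emph{complete} variant requires the bundles to cover $\I$, and the
\emph{partial} variant does not. Either may carry a \emph{size bound}
$|Z_a|\le s$, which gives four variants. We may assume that $n\le m$ and that no
utility exceeds $\eta$. The notation $O^*$ hides a factor $(m+\log\eta)^{O(1)}$.

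Theorem~2 of~\cite{Ban} solves all four variants in time $O^*(2^m)$. To our
knowledge this is the best published bound, both in general and for an arbitrary
fixed $n$. Related problems have faster algorithms. Nederlof et al.~\cite{NPSW}
obtained a base below $2$ for bin packing with a fixed number of bins.
Zamir~\cite{Zam} did so for coloring with five or six colors, and
Pratt~\cite{Pra} and independently Zamir (see~\cite{Kun}) for any fixed number
of colors. The reported refutation of the Exponential Time Hypothesis
(see~\cite{Gas}) removes the basis of the lower bound in~\cite{Ban}. It also
yields subexponential algorithms for a fixed number of colors~\cite{Kun} and for
set cover with small sets~\cite{CMZ,KKN}. These results do not cover conflicts
together with large bundles and agent-specific binary utilities, and we do not
use them. Our main result improves the $2^m$ bound for the full problem, at the
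price of randomization.

\begin{restatable}{theorem}{mainthm}\label{t:main}
All four variants of \textsc{CFFA} have a randomized algorithm with running time
\[
2^{\,m-\Omega\left(\max\left\{(m/\log 2m)^{1/7},\ m/(n^6\log 2n)\right\}\right)}
\cdot(m+\log\eta)^{O(1)} .
\]
It rejects every no-instance and accepts every yes-instance with probability at
least $1/2$.
\end{restatable}

The proof combines three algorithms. They are stated for the complete variant,
where we let each agent have its own size bound. An algorithm \emph{detects} a
class of solutions if it never accepts a no-instance, and accepts with
probability at least $1/2$ when a solution in the class exists. By repetition,
any positive constant can replace $1/2$.

The first algorithm applies when a known set of jobs is spread over many
bundles. It adapts Bj\"orklund's use of determinants for exact
covers~\cite{Bjo}.

\begin{restatable}{theorem}{spreadthm}\label{t:spread}
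Given $W\subseteq\I$ and an integer $g\ge1$, one can detect in time
$O^*((5/8)^g2^m)$ the solutions in which every collection of at most $g$ bundles
contains fewer than $|W|/5$ jobs of $W$.
\end{restatable}

For an integer $K\ge1$, call a solution \emph{$K$-concentrated on $W$} if some
collection of at most $K$ bundles contains at least $|W|/10$ jobs of $W$. The
second algorithm handles such solutions when there are few conflicts. As
in~\cite{NPSW}, it distinguishes utilities with few subset sums from utilities
with many.

\begin{restatable}{theorem}{coverthm}\label{t:cover}
Given $K$ and a vertex cover $S$ of $\cH$, one can detect the solutions that are
$K$-concentrated on $\I$ in time $O^*(2^{m+O(|S|)-\Omega(m/(K^4\log 2K))})$.
\end{restatable}

The third algorithm draws its saving from the conflicts. A \emph{claw} is a
subgraph $K_{1,3}$, not necessarily induced. A \emph{star family} is a family of
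vertex-disjoint subgraphs of $\cH$ that are either all edges or all claws.

\begin{restatable}{theorem}{starthm}\label{t:star}
Given $K$ and a star family with $\nu$ members and vertex set $W$, one can
detect the solutions that are $K$-concentrated on $W$
\begin{enumerate}
\item in time $O^*(2^{m+O(K)-\Omega(\nu/K^2)})$ if the stars are claws; and
\item in time $O^*(2^{m+O(K)-\Omega(\nu/K^2)}+2^{m+O(K+|S|)-\Omega(m/K^2)})$ if
the stars are edges and we are given a set $S$ such that $\cH-S$ has maximum
degree at most two.
\end{enumerate}
\end{restatable}

This is the main technical step. We merge the agents into three groups and count
three-way partitions of $\I$. For unrestricted tables, the balanced partition
tensor has asymptotic rank $2^{m-o(m)}$, by a result of Liu reported
in~\cite{CMZ}. We obtain a saving when one group has different densities on two
known sets of jobs. Inclusion--exclusion over the vertices of the stars creates
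such sets, unless certain linear inequalities hold. A maximum-cut argument shows
that properly colored claws cannot satisfy these inequalities for all the
relevant choices of groups.

\paragraph{Notation and tools.}
Logarithms are binary and hidden constants are absolute. For a set $L$ of
agents, $X_L$ is the union of their bundles in the solution under discussion.
We write $f_L(X)$ for the number of partitions of $X$ into feasible bundles, one
for each agent of $L$. We use the identity
\begin{equation}\label{e:ie}
[Z_1\uplus\dots\uplus Z_t=X]=\Big[\sum_i|Z_i|=|X|\Big]
\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}\prod_i[Z_i\subseteq Y].
\end{equation}
With fast zeta transforms and fast polynomial multiplication, it gives the
following standard facts; see~\cite{BHKK} for transforms on down-closed
families.

\begin{proposition}\label{p:tools}
(a) Suppose that feasibility of a bundle can be tested in polynomial time. For a
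listed down-closed family $\cD$, all values $f_L(X)$ with $X\in\cD$ can be
computed in time $O^*(|\cD|)$.

(b) Consider three lists with $\ell$ records in total. A record consists of a
subset of $U$, an integer tag in $[-Q,Q]$, and an integer coefficient. All
numbers have polynomial bit length. Sum the product of the coefficients over all
triples of records, one from each list, whose sets partition $U$ and whose tags
sum to zero. This sum can be computed in time $O^*(2^{|U|}Q+\ell)$.
\end{proposition}

Part (a) includes the $O^*(2^m)$ algorithm. So, in proving a bound
$O^*(2^{m+O(x)-\Omega(y)})$, we may assume that $y$ exceeds any fixed multiple
of $1+x$. We also use Hoeffding's inequality: a sum of $t$ independent $0/1$
variables is at least $D\ge0$ below its mean with probability at most
$e^{-2D^2/t}$, and likewise above.

\section{Proof of Theorem~\ref{t:main}}

\mainthm*
\begin{proof}
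If there is no size bound, set $s=m$. For a partial variant, try every
$\ell\in\{0,\dots,m-n\}$ and add $\ell$ \emph{dummy} agents, each with size
bound $1$ and utility $\eta$ for every job. The input is a yes-instance if and
only if one of these complete instances is. We solve each of them; $n$ still
counts the original agents.

Fix a large integer $C_1$, and then a much larger constant $C_0$. We may assume
$m\ge C_0$. Let $g$ be the largest positive integer with
\[
C_0\,gK^6\log 2K\le m,\qquad\text{where }K=\min\{n,g\}.
\]
Then $g\ge\lfloor m/(C_0n^6\log 2n)\rfloor$ and
$g\ge\lfloor(m/(C_0\log 2m))^{1/7}\rfloor$. It therefore suffices to achieve
time $O^*(2^{m-\Omega(g)})$. Put $\nu=C_1gK^2$.

\subparagraph*{Algorithm.}
Greedily compute a maximal family of disjoint claws and a maximal matching.
\begin{enumerate}
\item If there are at least $\nu$ claws, run Theorem~\ref{t:star}(1) on $\nu$ of
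them.
\item Otherwise, if the matching has at least $\nu$ edges, run
Theorem~\ref{t:star}(2) on $\nu$ of them. Take for $S$ the fewer than $4\nu$
vertices of the claws. By maximality, $\cH-S$ has maximum degree at most two.
\item Otherwise, run Theorem~\ref{t:cover}, where $S$ consists of the fewer than
$2\nu$ matched vertices.
\end{enumerate}
Let $W$ be the vertex set of the chosen stars in the first two cases, and let
$W=\I$ in the third. Also run Theorem~\ref{t:spread} with $W$ and $g$. Accept if
either call accepts.

\subparagraph*{Correctness.}
Neither call accepts a no-instance. Consider a solution to which
Theorem~\ref{t:spread} does not apply. Some collection of at most $g$ bundles
contains at least $|W|/5$ jobs of $W$. Its dummy bundles contribute at most
$g\le|W|/10$ jobs, and it has at most $K$ other bundles. So the solution is
$K$-concentrated on $W$, and the other call detects it.

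\subparagraph*{Running time.}
We have $K\le g$ and $\nu/K^2=C_1g$. For large $C_1$, the term
$2^{m+O(K)-\Omega(\nu/K^2)}$ is thus at most $2^{m-g}$. In the remaining terms
of Theorems~\ref{t:cover} and~\ref{t:star}, we have $K+|S|=O(\nu)$, whereas
$m/(K^4\log 2K)\ge(C_0/C_1)\nu$. For large $C_0$ these terms are also at most
$2^{m-g}$. Theorem~\ref{t:spread} takes time $O^*(2^{m-\Omega(g)})$.
\end{proof}

\section{Proof of Theorem~\ref{t:spread}}

\spreadthm*
\begin{proof}
Let $n'$ be the number of agents; we may assume $g\le n'$. Draw $g$ jobs
independently and uniformly from $W$. For a solution as in the statement, they
lie in distinct bundles with probability at least $(4/5)^g$. We make
$\lceil(5/4)^g\rceil$ trials. It remains to detect, for a given $g$-set $P$ and
in time $O^*(2^{m-g})$, the solutions that put the jobs of $P$ in distinct
bundles.

Take variables $x_{a,v}$, $y_{a,t}$ and $z$. For $Y\subseteq\I\setminus P$ and
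$T\subseteq P$ with $|T|\le1$, let
\[
F_a(Y,T)=\sum_{\substack{Z\text{ feasible for }a\\
Z\cap P=T,\ Z\setminus P\subseteq Y}}z^{|Z\setminus P|}\prod_{v\in Z}x_{a,v}.
\]
Let $M_Y$ be the square matrix with one row for each agent $a$. It has a column
with entries $F_a(Y,\{v\})$ for each $v\in P$, and a column with entries
$y_{a,t}F_a(Y,\emptyset)$ for each $t=1,\dots,n'-g$. Consider
\[
\sum_{Y\subseteq\I\setminus P}(-1)^{m-g-|Y|}\,[z^{m-g}]\det M_Y .
\]
By~\eqref{e:ie}, its terms correspond to pairs consisting of a desired solution
and a bijection from the agents that avoid $P$ to the last $n'-g$ columns.
Distinct pairs give distinct monomials, so the polynomial is nonzero exactly
when a desired solution exists. Its degree is at most $2m$. Give the variables
$x,y$ random values in $\{1,\dots,20m\}$. By the Schwartz--Zippel lemma, a
nonzero polynomial has a nonzero value with probability at least $9/10$. Zeta
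transforms give all the matrices, and hence this value, in time $O^*(2^{m-g})$.
\end{proof}

\section{Proof of Theorem~\ref{t:cover}}

The \emph{deficit} of $X$ on $W$ is $\df_W(X)=|W|/2-|X\cap W|$. It is additive
in $W$ and changes by $1/2$ when a job is added to $W$. So if $\df_W(X)\ge D$,
every ordering of $W$ can be cut into a prefix and a suffix that both have
deficit at least $(D-1)/2$. For $D>0$, the sets $X$ with $\df_W(X)\ge D$ form a
down-closed family of size at most $2^me^{-2D^2/|W|}$.

To \emph{fix an agent on $S$}, we guess the independent set of jobs that it
receives from $S$, delete these jobs, and reduce its target and size bound
accordingly. Its \emph{allowed} jobs are then those outside $S$ with no neighbor
in the guessed set. Fixing one or two agents costs a factor $2^{O(|S|)}$. It
lowers each deficit of a union of other bundles by at most $|S|/2$. Here and
below, to guess means to try all possibilities.

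\begin{lemma}\label{l:table}
Let $\cD$ be a listed down-closed family, $L$ a set of agents, $w$ a utility
function, and $A$ a set such that $\cH[A]$ has maximum degree at most two. In
time $O^*(|\cD|)$ one can compute, for all $X\in\cD$ and all $q$,
\[
\best(X,q)=\max\{w(Z): Z\subseteq X\cap A\text{ is independent},\ |Z|=q,\
f_L(X\setminus Z)>0\}.
\]
\end{lemma}
\begin{proof}
Compute $f_L$ on $\cD$, and list $A$ as $v_1,v_2,\dots$ along its paths and
cycles. For increasing $i$, compute the maxima over
$Z\subseteq\{v_1,\dots,v_i\}$. Two extra bits record whether $Z$ contains $v_i$
and the first vertex of its component. An entry for $X$ at step $i$ depends only
on entries for $X$ and $X\setminus\{v_i\}$ at step $i-1$. An empty maximum is
$-\infty$.
\end{proof}

\begin{lemma}\label{l:split}
Let the agents be partitioned into $L,\{a\},R$, and let the jobs allowed to $a$
induce maximum degree at most two. Let $W_1,W_2$ be disjoint sets such that no
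edge joins an allowed job in $W_2$ to one outside $W_2$. The solutions with
$\df_{W_2}(X_L)\ge D$ and $\df_{W_1}(X_R)\ge D$, where $D>0$, can be detected in
time $O^*(2^me^{-2D^2/m})$. The agents of $L\cup R$ may have arbitrary
polynomial-time feasibility tests.
\end{lemma}
\begin{proof}
The set $X_L\cup(Z_a\setminus W_2)$ has deficit at least $D$ on $W_2$. Its
complement $X_R\cup(Z_a\cap W_2)$ has deficit at least $D$ on $W_1$. Apply
Lemma~\ref{l:table} to the two corresponding down-closed families: once for $L$
and the allowed jobs outside $W_2$, and once for $R$ and those inside $W_2$.
Accept if two entries with complementary sets together meet the target and the
size bound of $a$.
\end{proof}

The following consequence is used in the next section.

\begin{corollary}\label{c:paths}
Let $\cH-S$ have maximum degree at most two, and let the agents be partitioned
into $L,\{a\},R$. For $0<\beta\le1/2$, the solutions with
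$|X_L|,|X_R|\le(1/2-\beta)m$ can be detected in time
$O^*(2^{m+O(|S|)-\Omega(\beta^2m)})$.
\end{corollary}
\begin{proof}
List $\cH-S$ along its paths and cycles, followed by $S$. Guess a cut of this
list such that $X_L$ has deficit at least $(\beta m-1)/2$ on both parts. On one
part, say $W_1$, the set $X_R$ has deficit at least $\beta m/2$. Call the other
part $W_2$. At most two edges of $\cH-S$ cross the cut. Add their endpoints to
$S$ and fix $a$ on $S$. We may assume that $\beta m$ is large compared with
$1+|S|$, so Lemma~\ref{l:split} applies with $D=\beta m/5$.
\end{proof}

A set of jobs with integer weights is \emph{dissociated} if its subsets have
pairwise distinct weights. The next lemma and its compression proof follow
Bedert~\cite{Bed}.

\begin{lemma}\label{l:sums}
Let $1\le d\le m$. A set of at most $m$ jobs with no dissociated $d$-subset has
at most $(2em/d)^{2d}$ distinct subset sums.
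\end{lemma}
\begin{proof}
Represent each subset sum by a vector $x$ of nonnegative integer multiplicities.
Choose $x$ with the least total multiplicity, which is at most $m$, and break
ties lexicographically. Suppose that distinct subsets $T,T'$ of its support have
equal weight. Then both vectors $x\pm(\mathbf 1_T-\mathbf 1_{T'})$ represent the
same sum, and one of them precedes $x$, a contradiction. So the support is
dissociated and has size below $d$. There are at most
$(em/d)^d\binom{m+d}{d}\le(2em/d)^{2d}$ such vectors.
\end{proof}

\coverthm*
\begin{proof}
Put $\beta=1/(20K)$. The case of one agent is trivial. In a concentrated
solution some agent $a$ has $|Z_a|\ge2\beta m$. List the other agents by index.
Let $L$ be the longest prefix with $|X_L|\le(m-|Z_a|)/2$, let $a'$ be the next
agent, and let $R$ contain the rest. Then $|X_L|,|X_R|\le(1/2-\beta)m$. Guess
$a$ and $a'$, which determine $L$ and $R$, and fix both agents on $S$. Their
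allowed jobs now have no conflicts. We may assume $|S|\le\beta m$. So $X_L$ and
$X_R$ have deficit at least $\beta m/2$ on the remaining set $U$ of jobs.

Among the solutions of this residual instance with the same $|X_L|$ and $|X_R|$,
consider one that maximizes $w_a(Z_a)+w_{a'}(Z_{a'})$. Put
$d=\lfloor c\beta^2m/\log(1/\beta)\rfloor$, where the constant $c>0$ is so small
that $(2em/d)^{2d}\le e^{\beta^2m/100}$. We may assume $d\ge1$.

Let $\eta_a$ be the residual target of $a$. Guess the least
$\theta\in\{1,2,4,\dots\}$ with $w_a(Z_a)-\eta_a<2\theta m$. There are
$O(\log 2\eta)$ choices, and
\begin{equation}\label{e:slack}
(\theta-1)m\le w_a(Z_a)-\eta_a<2\theta m .
\end{equation}
Let $\tilde w(v)=\lfloor w_a(v)/\theta\rfloor$ if $v$ is allowed to $a$, and
$\tilde w(v)=0$ otherwise. By exhaustive search, remove disjoint
$\tilde w$-dissociated $d$-sets from $U$ as long as possible. This takes time
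$O^*((2em/d)^d)$. Call the removed sets \emph{pieces} and the remainder $U_0$.
Do the same for $a'$, with $R$ in the role of $L$. The algorithm tries both of
the following cases.

\subparagraph*{Case 1: $\df_{U_0}(X_L)\ge\beta m/4$, or the analogous inequality
holds for $a'$.}
By symmetry assume the former. Guess a cut of $U_0$, in index order, into two
parts on each of which $X_L$ has deficit at least $\beta m/10$. On one of these
parts or on $U\setminus U_0$, the set $X_R$ has deficit at least $\beta m/6$.
Guess that set and call it $W_1$. Let $W_2\ne W_1$ be one of the two parts of
$U_0$.

Guess $q=|Z_a\cap W_2|$ and $t=\tilde w(Z_a\cap W_2)$. By Lemma~\ref{l:sums}
there are at most $e^{\beta^2m/100}$ values of $t$, and they can be listed by
adding one job at a time. Replace $a$ by two agents, both restricted to its
allowed jobs. The first joins $L$. It takes jobs outside $W_2$, with target
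$\eta_a-\theta t$ and with the size bound of $a$ reduced by $q$. The second
joins $R$. It takes exactly $q$ jobs of $W_2$, of $\tilde w$-weight exactly $t$.

Feasible bundles for these two agents combine to one for $a$. Conversely,
rounding loses at most $(\theta-1)m$, so our solution survives
by~\eqref{e:slack}. The two relevant deficits have not changed.
Lemma~\ref{l:split}, with $a'$ as the middle agent and $D=\beta m/10$, gives
total time $O^*(2^me^{-\beta^2m/100})$.

\subparagraph*{Case 2: otherwise.}
There are at most $m/d$ pieces, so some piece $P$ has $\df_P(X_L)\ge\beta d/4$.
Guess $P$ and put $\cD=\{X\subseteq U:\df_P(X)\ge\beta d/4\}$. Then
$|\cD|\le2^me^{-\beta^2d/8}$. Apply Lemma~\ref{l:table} to $L$, $w_a$, and the
allowed jobs outside $P$. For each entry $(X,q)$, output $X\cup T$ for every
$T\subseteq P\setminus X$ such that $q+|T|$ respects the size bound of $a$ and
\[
\eta_a\le\best(X,q)+w_a(T)<\eta_a+2\theta m .
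\]
A dissociated set has no job of weight zero, so all jobs of $P$ are allowed.
Hence every output can be split feasibly among $L\cup\{a\}$. The displayed
condition leaves at most $3m+1$ values for $\tilde w(T)$. Each belongs to at
most one subset of $P$, which we find in a sorted table of the $2^d$ subset
sums. The list is thus produced in time $O^*(2^me^{-\beta^2d/8})$.

Take $X=X_L\cup(Z_a\setminus P)\in\cD$ and $q=|Z_a\setminus P|$. Then
$\best(X,q)=w_a(Z_a\setminus P)$. Indeed, a larger value would give a solution
with the same $|X_L|$, $X_R$ and $Z_{a'}$, and a larger utility for $a$.
By~\eqref{e:slack}, the list therefore contains $X_L\cup Z_a$. In the same way
we produce a list for $R\cup\{a'\}$ that contains $X_R\cup Z_{a'}$. Accept if
the two lists contain complementary sets.

Since $\beta^2d=\Omega(m/(K^4\log 2K))$, both cases meet the claimed bound.
\end{proof}

\section{Proof of Theorem~\ref{t:star}}

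We begin with the counting algorithm. Write $\rho_W(X)=|X\cap W|/|W|$ for the
density of $X$ on $W$. For functions on the subsets of $U$, write
\[
\langle f_1,f_2,f_3\rangle=\sum_{X_1\uplus X_2\uplus X_3=U}
f_1(X_1)f_2(X_2)f_3(X_3).
\]
The idea of the next lemma is that swapping two blocks of different densities
conveys one bit without enlarging the universe. Its proof borrows three devices.
Packing several computations into one goes back to Sch\"onhage~\cite{Sch}. The
interpolation step is the multiplication of secret shares from~\cite{BGW}. The
quadratic tags are of Behrend's type~\cite{Beh}; we recall their particular form
from the separation lemma in OpenAI's 2026 work on the matrix multiplication
exponent.

\begin{lemma}\label{l:two}
There is a constant $C$ with the following property. Let $U_1,U_2,V$ be disjoint
subsets of $U\subseteq\I$, let $N=|V|\ge1$ and $0<\eps\le1$, and assume
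$|U_1|,|U_2|\ge CN/\eps^2$. Let $\cT$ be a given family of at most $2^{0.997N}$
subsets of $V$. Let $f_1,f_2,f_3$ have integer values of polynomial bit length,
with $\ell\ge1$ listed nonzero values in total. Suppose that
\begin{enumerate}
\item $|\rho_{U_1}(X)-\rho_{U_2}(X)|\ge\eps$ whenever $f_1(X)\ne0$; and
\item $X\cap V\in\cT$ whenever $f_2(X)\ne0$ or $f_3(X)\ne0$.
\end{enumerate}
Then $\langle f_1,f_2,f_3\rangle$ can be computed exactly in expected time
$O^*(2^{|U|-N/1000}+4^N\ell)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{p:tools}(b) we may assume that $N$ is large. Split each
$f_i$ according to $|X\cap U_1|$ and $|X\cap U_2|$, and keep the triples of
parts whose counts add up to $|U_1|$ and $|U_2|$. This gives polynomially many
subproblems. In each, $\rho_{U_1}-\rho_{U_2}$ has a constant value $\Delta_i$ on
the support of $f_i$, and $\Delta_1+\Delta_2+\Delta_3=0$. We have
$|\Delta_1|\ge\eps$, and by symmetry we may assume $|\Delta_2|\ge\eps/2$.

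\subparagraph*{Choosing blocks.}
Let $d=\lceil10^9/\eps^2\rceil$. A \emph{layout} consists of disjoint $d$-sets
$P_1,\dots,P_N\subseteq U_1$ and $P'_1,\dots,P'_N\subseteq U_2$. For $X$ in the
support of $f_i$, call the index $j$ \emph{bad} if
$|\rho_{P_j}(X)-\rho_{P'_j}(X)-\Delta_i|>\eps/10$. The layout \emph{fails} for
$(i,X)$ if more than $10^{-5}N$ indices are bad. In a uniformly random layout,
Chebyshev's inequality shows that an index is bad with probability at most
$50/(d\eps^2)$. By Markov's inequality, the layout fails with probability at
most $1/50$.

Draw $3|U|$ independent layouts. The probability that some $(i,X)$ has at least
$|U|$ failures is at most $3\cdot2^{|U|}(8/50)^{|U|}\le1/2$. We test for this
event and redraw until it does not occur. Let
$\alpha_{i,X}(z)=\prod_t(1-z/t)$, where $t$ ranges over the numbers of the
layouts that fail for $(i,X)$. A product of three such polynomials has degree
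below $3|U|$ and value $1$ at $0$. Interpolation therefore gives the exact
identity
\[
\langle f_1,f_2,f_3\rangle=\sum_{t=1}^{3|U|}(-1)^{t-1}\binom{3|U|}{t}
\langle f_1^t,f_2^t,f_3^t\rangle,\qquad f_i^t(X)=\alpha_{i,X}(t)f_i(X).
\]
Multiplying each $f_i^t$ by $(3|U|)!$ clears denominators. Layout $t$ does not
fail on the support of $f_i^t$. Split each $f_i^t$ according to its set of bad
indices. This gives at most
$\big(\sum_{j\le10^{-5}N}\binom Nj\big)^3\le2^{0.0006N}$ subproblems for each
$t$. Fix one and call its functions $f_1,f_2,f_3$ again. We now know at least
$0.999N$ \emph{good} indices, which are bad for no set in any of the three
supports.

\subparagraph*{Algorithm.}
For each $T_3\in\cT$, list the partitions $(T_1,T_2,T_3)$ of $V$ and cut the
list into \emph{chunks} of length $\Lambda=\lceil2^{0.997N}\rceil$, the last one
possibly shorter. There are at most $|\cT|+3^N/\Lambda\le2\Lambda$ chunks. The
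\emph{code} $(h,u)$ of a partition is the number of its chunk and its position
in the chunk. Note that $h$ determines $T_3$.

Write $h$ and $u$ as vectors of $D$ digits in base $B=2^{2000}$, where
$2000D=0.997N+O(1)$. Assign the $2000D$ bits of $h$ to distinct good indices,
and fix bijections $P_j\to P'_j$. Let $\pi_h$ be the permutation of
$U\setminus V$ that swaps $P_j$ with $P'_j$ exactly when the bit assigned to $j$
is $1$. For each $X_i$ in the support of $f_i$, create the following records in
list $i$. Each has coefficient $f_i(X_i)$ and set $\pi_{h_i}(X_i\setminus V)$.
\begin{itemize}
\item For $i=1$: one record for each code $(h_1,u_1)$ with $T_1=X_1\cap V$. Its
tag is $(u_1-h_1,\ 2h_1\cdot u_1-\|h_1\|^2)$.
\item For $i=2$: one record for each code $(h_2,u_2)$ with $T_2=X_2\cap V$. Its
tag is $(-u_2,\ -2h_2\cdot u_2)$.
\item For $i=3$: one record for each chunk $h_3$ with $T_3=X_3\cap V$. Its tag
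is $(h_3,\ \|h_3\|^2)$.
\end{itemize}
In a sum of three tags, one from each list, the first $D$ coordinates have
absolute value below $2B$. So we may read each tag as an integer in base $2B$,
with the last coordinate most significant, without changing which sums are zero.
These integers are $O(N(2B)^D)$ in absolute value. Apply
Proposition~\ref{p:tools}(b) on $U\setminus V$.

\subparagraph*{Correctness.}
Take three records that are counted. For a good index $j$, let $s_i=-1$ if
$\pi_{h_i}$ swaps that pair, and $s_i=1$ otherwise. The three permuted sets
partition both $P_j$ and $P'_j$, so $|\sum_is_i\Delta_i|\le3\eps/10$. If
$s_1\ne s_2$, this sum equals $\pm2\Delta_1$ or $\pm2\Delta_2$, which is
impossible. Hence $h_1=h_2$. The first $D$ coordinates of the tags give
$u_1-u_2=h_1-h_3$, and the last gives
\[
0=2h_1\cdot(u_1-u_2)-\|h_1\|^2+\|h_3\|^2=\|h_1-h_3\|^2 .
\]
Thus $h_1=h_2=h_3$ and $u_1=u_2$. The records use the same permutation and the
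same partition of $V$, so $X_1,X_2,X_3$ partition $U$. Conversely, each
partition of $U$ from the three supports yields exactly one counted triple.

\subparagraph*{Running time.}
There are at most $2^N\ell$ records, and $(2B)^D\le2^{0.9975N+O(1)}$. The codes
are built once, in time $O^*(3^N)$. The subproblems together take time
$O^*\big(2^{0.0006N}(2^{|U|-0.0025N}+2^N\ell)\big)$.
\end{proof}

We next describe the sets for which two different densities can be created. Fix
a star family. Choose a uniformly random star and a uniformly random edge in it.
For $X\subseteq\I$, let $e(X)$ be the probability that both ends of the edge lie
in $X$, and $\cut(X)$ the probability that exactly one does. Let $\all(X)$ be
the probability that the whole star lies in $X$. The \emph{volume}
$\vol(X)=e(X)+\cut(X)/2$ is a probability measure on $\I$. Call $X$
\emph{$\eps$-skewed} if it violates at least one of the following inequalities,
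where the last two are used only for claws:
\begin{align}
|X|/m&\le\vol(X)+\eps,\tag{S1}\\
\cut(X)&\le1-\vol(X)+\eps,\tag{S2}\\
\all(\I\setminus X)&\ge\tfrac18(1-\vol(X))-\eps,\tag{S3}\\
\all(X)&\le1-\tfrac38\vol(X)-\tfrac32\cut(X)+\eps.\tag{S4}
\end{align}

\begin{lemma}\label{l:skew}
Let $0<\eps\le10^{-3}$. Suppose we are given a star family with $\nu$ members
and a partition of the agents into $L_1,L_2,L_3$. The solutions in which
$X_{L_1}$ is $\eps$-skewed, $e(X_{L_1})\le1/4-\eps$, and
$e(X_{L_2}),e(X_{L_3})\le0.18$ can be detected in time
$O^*(2^{m-\Omega(\eps^2\nu)})$.
\end{lemma}
\begin{proof}
Let $\nu'=\lfloor\nu/3\rfloor$ and $N=2\lfloor c\eps^2\nu\rfloor$, for a small
constant $c>0$. We may assume that $N$ is large. Choose three disjoint
subfamilies at random: $\nu'$ \emph{working} stars, $\nu'$ \emph{reserve} stars,
and $N/2$ further stars. Keep one random edge from each star in the last two
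subfamilies. Let $V$ be the vertex set of the $N/2$ further edges.

Let $\cD$ consist of the subsets of $\I$ that contain at most a $1/4-\eps/2$
fraction of the reserve edges. Let $\cT$ consist of the subsets of $V$ that
contain at most a fifth of the further edges. By Hoeffding's inequality,
\[
|\cD|\le2^me^{-\eps^2\nu'/2},\qquad|\cT|\le2^Ne^{-N/400}\le2^{0.997N}.
\]
Compute $f_i=f_{L_i}$ on the down-closed family $\cD$, and set it to zero
elsewhere. Set $f_1(X)=0$ unless $X$ is $\eps/2$-skewed for the working stars.
Set $f_2(X)=f_3(X)=0$ unless $X\cap V\in\cT$. All statistics involved are sample
averages of variables in $[0,1]$. By Chebyshev's inequality, a solution as in
the statement survives these restrictions with probability at least $3/4$. We
compute $\langle f_1,f_2,f_3\rangle$ exactly and accept if it is positive.

\subparagraph*{Algorithm.}
Write each working star as $(v_0,\dots,v_r)$, with center $v_0$ and
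$r\in\{1,3\}$. Let $C_i$ be the set of vertices in position $i$, and put
$U_*=\I\setminus(V\cup C_0\cup\dots\cup C_r)$. Note that $|U_*|\ge m/2$. At
stage $t\in\{0,\dots,r\}$, the set $E_t=C_0\cup\dots\cup C_{t-1}$ is
\emph{exposed}. A subproblem at this stage asks for
\begin{equation}\label{e:stage}
\sum_{Y\subseteq E_t}(-1)^{|E_t\setminus Y|}
\big\langle f_1(Y,\cdot),f_2(Y,\cdot),f_3(Y,\cdot)\big\rangle,
\end{equation}
where the inner partitions are of $\I\setminus E_t$. Stage $0$ is the original
problem.

A set $Y\subseteq E_t$ gives each working star a \emph{pattern} in $\{0,1\}^t$.
A \emph{cell} is the set of vertices in one position $i\ge t$ of the stars with
one given pattern. Put $\xi=\eps/100$. Call $Y$ \emph{balanced} if each pattern
has frequency within $\xi$ of $2^{-t}$. Call $(Y,X)$ \emph{regular} if $Y$ is
balanced and the density of $X$ on each cell is within $\xi$ of
$\rho_{U_*}(X)$. Split $f_1$ into three parts, using the linearity
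of~\eqref{e:stage}.
\begin{enumerate}
\item For each unbalanced $Y$, evaluate its term by
Proposition~\ref{p:tools}(b).
\item For each balanced $Y$, group the irregular pairs $(Y,X)$ by the first cell
that violates regularity. Evaluate each group by Lemma~\ref{l:two}, with this
cell as $U_1$, with $U_2=U_*$, and with $\xi$ in place of $\eps$.
\item If $t<r$, pass the regular part to stage $t+1$. For each
$q_1+q_2+q_3=\nu'$, form the subproblem
\[
f'_i(Y\cup Y',X')=\sum_{Q\subseteq Y',\ |Q|=q_i}f_i(Y,Q\cup X'),
\qquad Y'\subseteq C_t,\quad X'\subseteq\I\setminus E_{t+1},
\]
where $f_1$ stands for its regular part. By~\eqref{e:ie}, these subproblems add
up to the contribution of that part.
\end{enumerate}

\subparagraph*{Correctness.}
It remains to show that the regular part vanishes at stage $r$. If not, there
are a set $X$ in the original support of $f_1$ and a set $Y$ with
$X\cap E_r\subseteq Y\subseteq E_r$ such that $(Y\cap E_t,X\setminus E_t)$ is
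regular for every $t\le r$. For a random working star, let $x_i$ and $y_i$
indicate whether $v_i$ lies in $X$ and in $Y$. Then $x_i\le y_i$ for $i<r$. Put
$p=\rho_{U_*}(X)$, and take all statistics over the working stars.

Regularity shows that $\vol(X)$ and each $\mathbb E x_i$ are within $\xi$ of
$p$. It also shows, for every pattern $b\in\{0,1\}^t$ and every $i\ge t$, that
\[
\big|\Pr[(y_0,\dots,y_{t-1})=b,\ x_i=1]-2^{-t}p\big|\le2\xi .
\]
Let $z=y_0-x_0\in\{0,1\}$. Then $\mathbb Ez\le1/2-p+2\xi$, and
\begin{equation}\label{e:gap}
\frac1r\sum_{i=1}^r\mathbb E[zx_i]\ge\frac p2-e(X)-2\xi .
\end{equation}

First, $|X|/m\le p+\xi+N/m\le\vol(X)+3\xi$. Second, the left side
of~\eqref{e:gap} is at most $\mathbb Ez$. Hence $e(X)\ge(3p-1)/2-4\xi$, and so
$\cut(X)\le1-\vol(X)+11\xi$. Third, for claws,
\[
\all(\I\setminus X)\ge\Pr[y_0=y_1=y_2=x_3=0]\ge\tfrac18(1-\vol(X))-4\xi .
\]
Fourth, for claws, $zx_1x_2x_3\ge z(x_1+x_2+x_3-2)$. With~\eqref{e:gap} this
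gives
\begin{align*}
\tfrac p8+2\xi\ \ge\ \mathbb E[y_0y_1y_2x_3]
&\ge\all(X)+\mathbb E[zx_1x_2x_3]\\
&\ge\all(X)+3\big(\tfrac p2-e(X)\big)-2\big(\tfrac12-p\big)-10\xi .
\end{align*}
Substituting $e(X)=\vol(X)-\cut(X)/2$, we obtain
$\all(X)\le1-\frac38\vol(X)-\frac32\cut(X)+16\xi$. Since $16\xi<\eps/2$, the set
$X$ is not $\eps/2$-skewed. This contradicts $f_1(X)\ne0$.

\subparagraph*{Running time.}
There are polynomially many subproblems, and all numbers have polynomial bit
length. Neither $V$ nor the reserve edges are ever exposed. So the restriction
to $\cT$ persists, and each table is supported on the $|\cD|$ pairs $(Y,X)$ with
$X\in\cD$. Zeta transforms perform step~3 in time $O^*(|\cD|)$. At most a
$16e^{-2\xi^2\nu'}$ fraction of the sets $Y$ are unbalanced, so step~1 takes
time $O^*(2^me^{-2\xi^2\nu'})$. In step~2 each cell has at least $\nu'/9$
vertices, so Lemma~\ref{l:two} applies if $c$ is small. Summed over $Y$, it
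takes expected time $O^*(2^{m-N/1000}+4^N|\cD|)$. For small $c$, all these terms
are $O^*(2^{m-\Omega(\eps^2\nu)})$. We stop and reject after ten times the bound
on the expected time.
\end{proof}

The last lemma finds a skewed set. Suppose the jobs are colored. We identify a
color with its class of jobs. Call a union $X$ of colors \emph{eligible} if
$\vol(X)\le1/2$ and $\cut(X)\ge1/2+4\eps$.

\begin{lemma}\label{l:cut}
Let $\eps=10^{-9}/K$. Suppose that the stars are properly colored, that some set
of at most $K$ colors has volume at least $1/16$, and that no eligible set is
$\eps$-skewed. Then the stars are edges. Moreover, there are
$\delta\ge1/(1000K)$, a union $L$ of colors, and a set of \emph{medium} colors
outside $L$, of total volume at least $0.49$, with the following property. The
set $L$, and the set $R_j=\I\setminus(L\cup j)$ for each medium color $j$, are
eligible and have volume at most $1/2-0.4\delta$.
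\end{lemma}
\begin{proof}
The random edge defines a loopless graph on the colors, with total edge weight
$1$. A color $j$ of volume $p_j$ has weighted degree $2p_j$. Let
$c=(1+\delta)/2$ be the weight of a maximum cut.

Take $34K$ boxes. Give the distinguished colors separate boxes among the first
$K$, and put every other color in a random one of the remaining $33K$. A random
half of the boxes defines a cut of expected weight at least
\[
\frac12\cdot\frac{34K}{34K-1}\Big(1-\frac{15}{16}\cdot\frac1{33K}\Big)
\ge\frac12\Big(1+\frac1{1000K}\Big).
\]
So $\delta\ge1/(1000K)$ and $\eps\le10^{-6}\delta$. Applying (S2) to the smaller
side of a cut, we get:
\begin{quote}
$(*)$ A cut of weight at least $1/2+4\eps$ exceeds the volume of its larger side
by at most $\eps$.
\end{quote}
Let $(L,B)$ be a maximum cut with $\vol(L)\le\vol(B)$. For a color $j$ in $B$,
let $d_j\ge0$ be the weight lost by moving $j$ to $L$. Then
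$\sum_jd_j=c-2e(B)=2(c-\vol(B))$. Together with $(*)$, this gives
\begin{equation}\label{e:tight}
c-\eps\le\vol(B)\le c,\qquad\sum_jd_j\le2\eps .
\end{equation}
Call a color $j$ in $B$ \emph{light} if $p_j<0.9\delta$, \emph{heavy} if
$p_j>1.1\delta$, and \emph{medium} otherwise.

\subparagraph*{The light colors have volume below $0.005$.}
Suppose not, and start with $J=\emptyset$. While $\vol(J)<10\eps$, add a new
light color $j$ with $p_j>0$ whose edges to $J$ weigh at most $p_j/100$. One
exists, because the edges leaving $J$ weigh less than $20\eps$, while the unused
light colors have volume above $2000\eps$. At the end,
$10\eps\le\vol(J)\le0.91\delta$ and $e(J)\le\vol(J)/100$. Moving $J$ to $L$
gives a cut of weight
\[
c-\sum_{j\text{ in }J}d_j-2e(J)\ \ge\ c-2\eps-0.02\vol(J)\ \ge\ 1/2+4\eps .
\]
Its sides have volumes at most $c-\vol(J)$ and $c-0.09\delta+\eps$. The weight
exceeds both by more than $\eps$, contrary to $(*)$.

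\subparagraph*{The heavy colors have volume below $0.0005$.}
Let $j$ be heavy, and put $L'=L\cup j$ and $y=p_j-\delta$. Then
$\vol(L')-\cut(L')\ge(1-c+p_j)-c=y$. Move each color of $L'$ to the other side
independently with probability $x=y/2$. The expected increase of the cut is
\[
2x(1-x)e(L')-x\cut(L')=2x\big(\vol(L')-\cut(L')\big)-2x^2e(L')\ge y^2/2 .
\]
No cut exceeds $c$, so $d_j\ge y^2/2\ge p_j\delta/220$. By~\eqref{e:tight}, the
heavy colors have volume at most $440\eps/\delta<0.0005$.

\medskip
The medium colors therefore have volume at least $c-0.006\ge0.988c\ge0.49$, and
their number $t$ is at least $c/(1.12\delta)$. For medium $j$,
\eqref{e:tight} gives
\begin{equation}\label{e:medium}
\cut(R_j)\ge c-2\eps,\qquad
\tfrac12-0.6\delta-\eps\le\vol(R_j)\le\tfrac12-0.4\delta .
\end{equation}
Also $\vol(L)\le1-c+\eps\le1/2-0.4\delta$. So all these sets are eligible.

\subparagraph*{The stars are not claws.}
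Suppose they are. Then (S3) for $L$ gives $\all(B)\ge c/8-2\eps$. A claw has at
most four colors, so some medium $j$ has $\all(R_j)\ge(1-4/t)\all(B)$. Hence
\[
\all(R_j)\ge\frac c8-\frac c{2t}-2\eps\ge\frac1{16}-0.4975\delta-2\eps .
\]
(For $t<4$ the middle expression is negative, so the first inequality is
trivial.) But (S4) for $R_j$ and~\eqref{e:medium} give
$\all(R_j)\le1/16-0.525\delta+5\eps$. Thus $0.0275\delta\le7\eps$, a
contradiction.
\end{proof}

\starthm*
\begin{proof}
Put $\eps=10^{-9}/K$ and $k=10^{13}K$.

\subparagraph*{Algorithm.}
Color the agents independently and uniformly with $k$ colors. For each ordered
partition of the colors into three groups, run Lemma~\ref{l:skew} with parameter
$\eps/2$. If the stars are edges, also try each partition of the colors into two
groups and each agent $a$. Remove $a$ from its group, and run
Corollary~\ref{c:paths} with $\beta=1/(4000K)$. Accept if some call accepts.
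There are $2^{O(K)}m$ calls, which gives the stated running times. No call
accepts a no-instance.

\subparagraph*{Correctness.}
Fix a solution that is $K$-concentrated on $W$, and give each job the color of
its agent. Put $q_a=|Z_a|/m$. The ends of an edge belong to different agents. So
by Markov's inequality, with probability at least $0.8$, at most a $30/k$
fraction of the stars are not properly colored, and
\begin{equation}\label{e:coll}
\sum_{a\ne a'\text{ of the same color}}q_aq_{a'}\le10/k ,
\end{equation}
where the sum is over ordered pairs. Assume both. For the analysis, discard the
improperly colored stars. This changes each of $e,\cut,\vol,\all$ by at most
$30/k\le\eps/100$. Originally each vertex of $W$ has volume at least
$2/(3|W|)$. So some set of at most $K$ colors now has volume at least
$1/15-30/k\ge1/16$.

Suppose first that some eligible set $X_1$ is $\eps$-skewed. Then
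$e(X_1)\le1/4-2\eps$ and $e(\I\setminus X_1)\le1/2$. Split the other colors into
$X_2,X_3$ by a maximum cut of the graph they induce. Each color has at least
half of its degree in that graph across this cut. Thus
$3e(X_i)\le e(\I\setminus X_1)$, and $e(X_i)\le1/6$, for $i=2,3$. For the
original star family, $X_1,X_2,X_3$ then satisfy the hypotheses of
Lemma~\ref{l:skew} with parameter $\eps/2$. The corresponding call detects the
solution.

Otherwise Lemma~\ref{l:cut} applies, and the stars are edges. By (S1), the sets
$L$ and $R_j$ have at most $(1/2-0.4\delta+\eps)m$ jobs. Also by (S1), each
medium color $j$ holds a fraction $Q_j\ge p_j-2\eps\ge0.99p_j$ of all jobs.
These fractions add up to at least $0.48$. Let $a_j$ be an agent of color $j$
with a largest bundle. Color $j$ contributes at least $Q_j(Q_j-q_{a_j})$
to~\eqref{e:coll}. Since $0.048\delta>10/k$, some medium color has
$Q_j-q_{a_j}\le0.1\delta$. Add its agents other than $a_j$ to the side of $L$.
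This side and $R_j$ then have at most $(1/2-0.29\delta)m\le(1/2-\beta)m$ jobs
each. The call of Corollary~\ref{c:paths} with middle agent $a_j$ detects the
solution.
\end{proof}

\section{Conclusion}

We have shown that, with randomization, all four variants of \textsc{CFFA} can
be solved faster than $2^m$. The saving is superpolynomial in general and
exponential for each fixed number of agents. The algorithm uses exponential
space, and its constants are far from practical.

We do not obtain a base below $2$ that is independent of $n$. The complete
variant with unit utilities and $\eta=1$ is graph coloring, so such a bound
would carry over to the chromatic number, where to our knowledge it is open. It
would also be interesting to improve the exponent $1/7$ and to remove the
randomness.

\end{document}
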